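# Model Selection among Arbitrary Predictors when Future Covariates Contain Smaller Normal Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor is often chosen on data with noisy covariates and used after the measurements have improved. We study this choice among $S$ arbitrary predictors, fixed or fitted on separate data, under a bounded loss. In the $n$ available observations, $d$ covariates carry normal errors with known covariance, independent of everything else. In future observations this covariance is multiplied by a known $\tau\in(0,1)$. Write $N=n/\log S$.

With no assumption on the law of the true covariates and the response, the minimax regret is $N^{-\tau/2+o(1)}$ when $\tau$ is fixed and $d=o(\log N)$. When $d/\log N\to\infty$, there is a sharp threshold at $d(1-\tau)^2=(8/\pi^2)\log N$. Below it we find the exact exponent of the regret, which simulation-extrapolation attains with an explicit extrapolant. Above it, no rule for choosing between two predictors asymptotically beats a coin toss in the worst case. For squared error with bounded responses and predictors, the dependence on $d$ disappears if the conditional density of the true covariates is within a constant factor of a known log-concave density. We then obtain an oracle inequality whose remainder has the optimal order $N^{-\tau}$.

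**Some Key Words:** Cross-validation, Loss efficiency, Measurement error, Minimax regret, Model selection, SIMEX.

## 1 Introduction

When future data resemble present data, validation on held-out observations can compare any collection of predictors. This stops being true when the covariates will be measured more accurately in the future, because the predictions to be judged cannot be computed on the present data. Zhang, Wang, Ma and Carroll (2017) overcame this obstacle for linear models and error-free future covariates by using moment identities special to that case. They also pointed out that the obstacle arises whenever the error variance decreases, and they asked for methods that cover more complex models. The general question behind their paper is when validation can be repaired without any knowledge of the form of the predictors.

Earlier work does not answer this question. Datta and Zou (2020) corrected cross-validation for the lasso. Carroll, Delaigle and Hall (2009) estimated the future regression function nonparametrically. Simulation-extrapolation, or SIMEX (Cook and Stefanski, 1994; Stefanski and Cook, 1995), adds noise to the data and extrapolates backwards. Delaigle and Hall (2008) used it to choose bandwidths, but its usual extrapolants are working approximations. Zheng, Xu and Yang (2026) treated arbitrary predictors when future covariates are noisier, a case in which adding noise suffices.

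In this work we consider normal errors with known covariance, a known variance ratio $\tau\in(0,1)$, a bounded loss, and $S$ predictors that do not depend on the validation data. Let $d$ be the number of covariates whose measurement improves, and let $N=n/\log S$. Our first two results assume nothing about the law of the true covariates and the response. For fixed $\tau$ and $d=o(\log N)$, the minimax regret is $N^{-\tau/2+o(1)}$. For $d/\log N\to\infty$, our main result shows that validation can be repaired up to a relative variance reduction of
$$1-\tau=\frac2\pi\Big(\frac{2\log N}{d}\Big)^{1/2},$$
and no further. It also gives the exact exponent of the regret below this threshold and shows that a form of SIMEX attains it. Our third result concerns squared error with bounded responses and predictors. It shows that the barrier in $d$ is removed if the conditional covariate density is within a constant factor of a known log-concave density.

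The exponent $\tau/2$ in fixed dimension is the one expected from deconvolution of very smooth functions (Pensky and Vidakovic, 1999; Butucea and Taupin, 2008). Finite extrapolation ranges and complex-analytic bounds also occur in the species and population recovery problems (Orlitsky, Suresh and Wu, 2016; Polyanskiy, Suresh and Wu, 2017). To our knowledge, the threshold, the exponent below it, the optimality of SIMEX and the dimension-free oracle inequality are new. The proofs borrow the prediction filter of Wiener (1949), the wiretap codes of Wyner (1975), and a convexity theorem of Klartag and Putterman (2023).

## 2 Main Methodology and Theoretical Results

### 2.1 Models and notation

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Z,Y)$. Here $Y$ is the response, $X\in\mathbb R^d$ contains the covariates whose measurement will improve, and $Z$ contains any number of covariates that are recorded in the same way now and later. We observe $(W_i,Z_i,Y_i)$ and must predict a future $Y$ from $(V,Z)$, where
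$$W_i=X_i+U_i,\qquad V=X+\tau^{1/2}U. \tag{1}$$
The errors $U,U_1,\dots,U_n$ are $\mathrm{Normal}(0,I_d)$ and independent of each other and of all other variables. Known covariances $\Sigma$ and $\tau\Sigma$ of rank $d$ reduce to (1) by a linear transformation.

There are $S\ge2$ candidates. The $s$th is described by its loss $\ell_s(v,z,y)\in[0,1]$, which may be any measurable function. If the candidates were fitted on separate data, we condition on those data. The prediction risk is $R_{(s)}=E\ell_s(V,Z,Y)$, and the minimax regret is
$$\mathcal R_n=\sup_{\ell_1,\dots,\ell_S}\ \inf_{\widehat s}\ \sup_{P}\ \Big\{ER_{(\widehat s)}-\min_sR_{(s)}\Big\}.$$
The infimum is over all selection rules, possibly randomized, and $P$ ranges over all laws of $(X,Z,Y)$. When $S=2$, a coin toss gives $\mathcal R_n\le1/2$.

Throughout, $N=n/\log S\ge e$. We write $\phi_t$ for the $\mathrm{Normal}(0,tI_d)$ density, $\psi_t$ for the univariate $\mathrm{Normal}(0,t)$ density, and $\delta_y$ for a point mass. The norm $\|\cdot\|$ is the total variation norm of a signed measure or the $L^1$ norm of a function. The positive constants $c$ and $C$ may change from line to line.

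### 2.2 Model selection criteria

For a finite signed measure $k$ on $\mathbb R^d$, define
$$C_k(s)=\frac1n\sum_{i=1}^n\int\ell_s(W_i+u,Z_i,Y_i)\,k(du),\qquad \widehat s_k=\operatorname*{argmin}_sC_k(s).$$
Ordinary validation is the case $k=\delta_0$. The general form is that of a deconvoluting kernel (Stefanski and Carroll, 1990).

**Lemma 1.** *For all candidates and all $P$,*
$$ER_{(\widehat s_k)}-\min_sR_{(s)}\le2\|k*\phi_1-\phi_\tau\|+2N^{-1/2}\|k\|. \tag{2}$$

Lemma 1 is proved in Appendix A.1. We use two kernels.

The first, for small $d$, mixes normal densities with complex variances. For $\operatorname{Re}t>0$, put $\phi_t(u)=(2\pi t)^{-d/2}\exp\{-|u|^2/(2t)\}$. With $t_0=\tau d/(2\log N)$, let
$$k_1=\frac1{2\pi}\int\Phi(1+t_0+iy)\,\phi_{t_0+iy}\,dy,\qquad \Phi(t)=\frac{N^{(t-\tau)/2}e^{d(t-\tau)^2}}{t-\tau}. \tag{3}$$
By conjugate symmetry, $k_1$ is real.

The second, for large $d$, is a SIMEX kernel. Let $\sigma^2=\operatorname{var}(\log\chi_d^2)$. For $\Omega\ge1$, put $\epsilon=e^{-\Omega^2/2}$ and define the integrable function
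$$\Lambda(y)=\frac{1(y>0)}{2\pi}\int_{-\Omega}^{\Omega}(\Omega^2-\xi^2)\cos(\xi y)\,d\xi .$$
Write $\exp_*(\Lambda)=\delta_0+\sum_{j\ge1}\Lambda^{*j}/j!$, and set
$$\nu=\epsilon\exp_*(\Lambda),\qquad \nu^-=\epsilon^{-1}\exp_*(-\Lambda).$$
These are finite signed measures on $[0,\infty)$ with $\nu*\nu^-=\delta_0$. Now take $\Omega^2=\log N$ and $y_\tau=\sigma^{-1}\log(1/\tau)$, and let $\nu_1$ be the restriction of $\nu$ to $[y_\tau,\infty)$. Define
$$w=\delta_{-y_\tau}*\nu_1*\nu^-,\qquad k_2=\int\mathrm{Normal}\{0,(e^{\sigma y}-1)I_d\}\,w(dy). \tag{4}$$
The measure $w$ is supported on $[0,\infty)$. Thus $C_{k_2}$ computes validation errors at the inflated variances $e^{\sigma y}\ge1$ and extrapolates them to $\tau$. The weights $w$ depend only on $(N,d,\tau)$.

*Remark 1.* The integral in $C_k$ may be replaced by one draw per observation from $|k|/\|k\|$, weighted by $\|k\|$ and the sign of $k$. Inequality (2) still holds, so each predictor needs to be evaluated only $n$ times. It also holds for nonrandom covariates, with $R_{(s)}$ averaged over the design.

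### 2.3 Minimax regret for an arbitrary covariate distribution

We distinguish two regimes. In the second, $S$, $d$ and $\tau\in(0,1)$ may all depend on $n$.

**Condition (C.1).** $\tau\in(0,1)$ is fixed and $1\le d\le\log N$.

**Condition (C.2).** $N\to\infty$, $d/\log N\to\infty$, and $(1-\tau)\{d/(2\log N)\}^{1/2}\to h\in[0,\infty]$.

**Theorem 1.** *Under Condition (C.1), there is a constant $C_\tau$, depending only on $\tau$, such that*
$$\tfrac1{25}N^{-\tau/2}\le\mathcal R_n\le N^{-\tau/2}(C_\tau d^{-1}\log N)^{d/2}.$$
*The kernel $k_1$ achieves the upper bound. In particular, $\mathcal R_n=N^{-\tau/2+o(1)}$ if $d=o(\log N)$. If $d=1$, then $\mathcal R_n\le C_\tau N^{-\tau/2}$.*

Theorem 1 is proved in Appendix A.1. For the second regime, define
$$g(q)=\frac{q+(1+q^2)\arctan q}{\pi}-\frac{q^2}2,\qquad \theta(h)=\sup_{q\ge0}\{g(q)-qh\}.$$
On $(0,\infty)$ we have $g''<0$, and $g'(q)=(2/\pi)\{1-q\arctan(1/q)\}$ decreases from $2/\pi$ to $0$. Also $g(\infty)=1/2$. Hence $\theta$ decreases continuously from $\theta(0)=1/2$ to $\theta(2/\pi)=0$.

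**Theorem 2.** *Assume Condition (C.2).*

(1) **(Exact Exponent)** *If $h\le2/\pi$, then $\mathcal R_n=N^{-\theta(h)+o(1)}$, and the SIMEX kernel $k_2$ attains this rate.*

(2) **(Impossibility)** *If $h>2/\pi$, then $\liminf\mathcal R_n\ge1/2$.*

Theorem 2 is proved in Appendices A.2 and A.3.

*Remark 2.* The lower bounds apply to every selection rule, including rules that know the candidates completely, and they hold for binary responses with misclassification loss. For $S=2$, the regret tends to zero polynomially below the threshold and tends to $1/2$ above it. For fixed $\tau$, a polynomial rate is available when $d/\log N$ is below a small constant depending on $\tau$, while uniform consistency is impossible when $d/\log N\to\infty$.

*Remark 3.* The constant has the following origin. As a function of the standardized logarithm of the error variance, every risk is a bounded function smoothed by a nearly standard normal density. Frequencies above $\Omega$ are lost in sampling noise. The measure $\nu$ is a one-sided filter with the same attenuation below $\Omega$, and its delay is $2\Omega/\pi$. This delay is the distance over which extrapolation is possible.

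### 2.4 Loss efficiency in any dimension

Now consider predictors $f_s(v,z)$ under squared error, with
$$L_{(s)}=E\{f_s(V,Z)-E(Y\mid V,Z)\}^2.$$

**Condition (C.3).** $|Y|\le1$ and $|f_s|\le1$ for all $s$.

**Condition (C.4).** There are known log-concave densities $p_0(\cdot\mid z)$ and a constant $M\ge1$ such that the density of $X$ given $Z=z$ lies between $M^{-1}p_0(\cdot\mid z)$ and $Mp_0(\cdot\mid z)$.

Condition (C.4) is a substantial assumption when $d$ is large, but it places no restriction on the regression function. For fixed $z$, let $p_t=p_0*\phi_t$. Define the contraction $P_t:L^2(p_t)\to L^2(p_0)$ by $P_tf=f*\phi_t$, and let $Q_t$ be its adjoint. Given $\alpha\in(0,1)$, set $\lambda=\log(S/\alpha)/n$ and
$$\Gamma=Q_1(P_1Q_1+\lambda I)^{-1}P_\tau .$$
The corrected loss of the $s$th candidate is
$$\zeta_{s,i}=(\Gamma f_s^2)(W_i,Z_i)-2Y_i(\Gamma f_s)(W_i,Z_i).$$
We compare candidates by medians of means, as in Lugosi and Mendelson (2020) and Lecué and Lerasle (2020). Form $B=\lceil8\log(S^2/\alpha)\rceil$ disjoint blocks of size $\lfloor n/B\rfloor$. Let $\widehat D_{s,s'}$ be the median of the block means of $\zeta_{s,i}-\zeta_{s',i}$, and let $\widehat s$ minimize $\max_{s'}\widehat D_{s,s'}$. If $B>n$, choose any candidate.

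**Theorem 3.** *Let $\tau\in(0,1)$ and $d\ge1$ be arbitrary.*

(1) **(Oracle Inequality)** *Under Conditions (C.3) and (C.4), with probability at least $1-\alpha$,*
$$L_{(\widehat s)}^{1/2}\le\min_sL_{(s)}^{1/2}+CM\{\log(S/\alpha)/n\}^{\tau/2},$$
*where $C$ is an absolute constant.*

(2) **(Optimality)** *There are a normal density $p_0$ and $S$ predictors with the following property. Every selection rule $\widetilde s$ has $L_{(\widetilde s)}\ge N^{-\tau}/60$ with probability at least $1/8$ under some law that satisfies (C.3) and (C.4) with $M=1$ and $\min_sL_{(s)}=0$.*

Theorem 3 is proved in Appendix A.4.

*Remark 4.* Suppose that $M$ is bounded and $N^\tau\min_sL_{(s)}\to\infty$. Letting $\alpha\to0$ slowly enough gives $L_{(\widehat s)}/\min_sL_{(s)}\to1$ in probability. This is the analogue of the loss efficiency of Zhang et al. (2017). Here the predictors need not be linear and $d$ may exceed $n$.

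## 3 Concluding remarks

For bounded losses and normal errors with known covariance, we have found the exponent of the distribution-free selection regret when $\tau$ is fixed and $d=o(\log N)$, and when $d/\log N\to\infty$. We have not found the exact threshold or exponent when $d$ is proportional to $\log N$. Estimated covariances and non-normal errors are also not covered.

The restriction $\tau>0$ cannot be removed. The proof of the lower bound in Theorem 1 applies at $\tau=0$ and gives a positive constant. With error-free future covariates, some further structure, such as the linearity used by Zhang et al. (2017), is therefore necessary.

## Appendix: Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We have $|EC_k(s)-R_{(s)}|\le\|k*\phi_1-\phi_\tau\|$. Comparing $\widehat s_k$ with a best candidate bounds the regret by twice this bias plus $E\max_s\{EC_k(s)-C_k(s)\}$. The summands of $C_k(s)$ are independent and bounded in absolute value by $\|k\|$. By Hoeffding's lemma, the expected maximum is at most $\|k\|(2\log S/n)^{1/2}$. □

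We need two further lemmas. The first is the classical Carlson–Beurling inequality.

**Lemma 2.** *If $F$ is locally absolutely continuous and $F,F'\in L^2(\mathbb R)$, then $F(\xi)=\int e^{-i\xi y}f(y)\,dy$ for some $f$ with $\|f\|\le(\|F\|_2\|F'\|_2)^{1/2}$.*

For a random vector $X$ and a function $m$ with $|m|\le1$, let $m_t(v)=E\{m(X)\mid X+t^{1/2}U=v\}$. We write $E|m_t|$ and $Em_t^2$ for the moments of $m_t(X+t^{1/2}U)$.

**Lemma 3.** *For every such pair $(X,m)$,*
$$\mathcal R_n\ge\tfrac12E|m_\tau|\,\{1-(3NEm_1^2)^{1/2}\}.$$

*Proof.* We use Assouad's argument (Tsybakov, 2009). Let $J=\lfloor\log_2S\rfloor$, so that $2n/J\le3N$. Let $Z$ be uniform on $\{1,\dots,J\}$ and independent of $X$. For $\mathbf e\in\{-1,1\}^J$, let $Y\in\{-1,1\}$ have conditional mean $e_Zm(X)$. The candidates are the $2^J$ classifiers $e'_z\operatorname{sign}m_\tau(v)$, with repetitions if necessary. Under misclassification loss the regret is $\Delta E|m_\tau|$, where $\Delta$ is the fraction of signs selected wrongly.

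If two sign vectors differ in one place, the squared Hellinger distance for one observation is
$$2J^{-1}E\{1-(1-m_1^2)^{1/2}\}\le2J^{-1}Em_1^2.$$
The total variation distance between the two sample laws is therefore at most $(3NEm_1^2)^{1/2}$. Averaging the testing errors gives
$$\max_{\mathbf e}E_{\mathbf e}\Delta\ge\tfrac12\{1-(3NEm_1^2)^{1/2}\}. \tag{5}$$
The lemma follows. □

*Proof of Theorem 1.* For the lower bound, let $X\sim\mathrm{Normal}(0,AI_d)$ and $m(x)=\cos(\omega x_1)$, where $e^{\omega^2}=12N$. With $\rho_t=A/(A+t)$,
$$m_t(v)=e^{-\omega^2t\rho_t/2}\cos(\omega\rho_tv_1).$$
Thus, as $A\to\infty$,
$$E|m_t|\to(2/\pi)(12N)^{-t/2},\qquad Em_t^2\to\tfrac12(12N)^{-t}. \tag{6}$$
For large $A$ we have $3NEm_1^2\le1/4$, and Lemma 3 gives $\mathcal R_n\ge N^{-\tau/2}/25$. This holds for all $d$ and all $\tau\in[0,1)$.

For the upper bound, Cauchy's formula in the strip $t_0\le\operatorname{Re}t\le1+t_0$ and the identity $\phi_t*\phi_1=\phi_{t+1}$ give
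$$k_1*\phi_1-\phi_\tau=\frac1{2\pi}\int\Phi(t_0+iy)\phi_{t_0+iy}\,dy.$$
Since $t_0\le\tau/2$ and $N^{t_0/2}\le e^d$,
$$|\Phi(t_0+iy)|+N^{-1/2}|\Phi(1+t_0+iy)|\le C_\tau N^{-\tau/2}e^{2d-dy^2}.$$
Also,
$$\|\phi_{t_0+iy}\|=(|t_0+iy|/t_0)^{d/2}\le t_0^{-d/2}e^{dy^2/4}.$$
Both terms in (2) are therefore at most $C_\tau N^{-\tau/2}e^{2d}t_0^{-d/2}$, as required.

For $d=1$, put $\omega^2=\log N$. Let $\chi$ equal one on $|\xi|\le\omega$, vanish on $|\xi|\ge\omega+\omega^{-1}$, and be linear in between. Take $k$ with Fourier transform $F_1=e^{(1-\tau)\xi^2/2}\chi$. Then $\phi_\tau-k*\phi_1$ has transform $F_2=e^{-\tau\xi^2/2}(1-\chi)$. For both $F=N^{-1/2}F_1$ and $F=F_2$, direct integration gives
$$\|F\|_2^2\le C_\tau N^{-\tau}/\omega,\qquad \|F'\|_2^2\le C_\tau N^{-\tau}\omega.$$
Lemmas 1 and 2 complete the proof. □

### A.2 Proof of Theorem 2: the upper bound

Write $\widetilde f(z)=\int e^{-zy}f(dy)$ for the Laplace transform. Let $H=\widetilde\nu=\epsilon\exp\widetilde\Lambda$, which is continuous on $\operatorname{Re}z\ge0$. The transform of $\nu^-$ is $1/H$.

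**Lemma 4.** *Let $\Omega\ge1$ and $r>0$. Then $H(z)=\exp\{-\Omega^2g(z/\Omega)\}$ for $\operatorname{Re}z>0$, and*
$$|H(i\xi)|=e^{-\min(\xi^2,\Omega^2)/2},\qquad |H(r+i\xi)|\le H(r), \tag{7}$$
$$\epsilon\|\nu^-\|\le C\Omega^2,\qquad \int e^{-ry}|\nu|(dy)\le C\Omega^2H(r). \tag{8}$$

*Proof.* Direct integration gives
$$\widetilde\Lambda(z)=\frac1{2\pi}\int_{-\Omega}^\Omega\frac{(\Omega^2-\xi^2)z}{z^2+\xi^2}\,d\xi=\frac{\Omega^2}2-\Omega^2g(z/\Omega).$$
Hence $\operatorname{Re}\widetilde\Lambda(r+i\xi)$ is the Poisson integral of the symmetric unimodal function $(\Omega^2-\xi^2)_+/2$. It is nonnegative and is largest at $\xi=0$. This proves (7).

By Plancherel's theorem, $\|\Lambda\|_2\le C\Omega^{5/2}$ and $\|y\Lambda\|_2\le C\Omega^{3/2}$. Bounds of the same orders hold for the $L^2$ norms of $\widetilde\Lambda$ and $\widetilde\Lambda'$ on each vertical line in $\operatorname{Re}z\ge0$. On the imaginary axis,
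$$|\epsilon/H-1|\le|\widetilde\Lambda|,\qquad |(\epsilon/H)'|\le|\widetilde\Lambda'|.$$
On $\operatorname{Re}z=r$,
$$|H-\epsilon|\le H(r)|\widetilde\Lambda|,\qquad |H'|\le H(r)|\widetilde\Lambda'|.$$
Since $\epsilon\le H(r)$, Lemma 2 gives (8). □

Let $\mu_d=E\log\chi^2_d$, and let $K$ be the density of $(\log\chi_d^2-\mu_d)/\sigma$. As $d\to\infty$, $e^{\mu_d}\sim d$ and $\sigma^2\sim2/d$.

**Lemma 5.** (i) *If $\Omega\to\infty$ and $\Omega^2/d\to0$, then $\|K*\nu^-\|\le e^{o(\Omega^2)}$.*

(ii) *For $v\in(1,2]$ there is a real function $\beta$ with $K*\beta=\psi_v$ and $|\beta(y)|\le C_ve^{-y^2/6}$, where $C_v$ does not depend on $d$. Moreover, $\|\beta-\psi_{v-1}\|\to0$ as $d\to\infty$.*

*Proof.* The product formula for the gamma function gives
$$1/\widetilde K(z)=\prod_{j\ge0}(1-\gamma_jz)e^{\gamma_jz},\qquad \gamma_j=\{\sigma(d/2+j)\}^{-1}.$$
Here $\sum\gamma_j^2=1$ and $\gamma_0^2\sim2/d$. Consequently,
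$$|\widetilde K(i\xi)|\le(1+\gamma_0^2\xi^2)^{-1/(2\gamma_0^2)},\qquad|\widetilde K'(i\xi)|\le|\xi||\widetilde K(i\xi)|.$$
Split the first bound into its powers $1-1/\Omega$ and $1/\Omega$. Since $\gamma_0\Omega\to0$, the former is at most $\exp\{-\min(\xi^2,\Omega^2)/2+o(\Omega^2)\}$, uniformly in $\xi$. By Bernoulli's inequality, the latter is eventually at most $\{1+\xi^2/(4\Omega)\}^{-2}$. So $F(\xi)=\widetilde K(i\xi)/H(i\xi)$ satisfies
$$|F|\le e^{o(\Omega^2)}\{1+\xi^2/(4\Omega)\}^{-2},\qquad|F'|\le|F|\{|\xi|+|\widetilde\Lambda'(i\xi)|\}.$$
Lemma 2 proves (i).

For (ii), define $\beta$ by inverting the entire function $\widetilde\beta(z)=e^{vz^2/2}/\widetilde K(z)$. Because $|(1-z)e^z|\le e^{|z|^2/2}$,
$$|\widetilde\beta(r+i\xi)|\le\exp\{(v+1)r^2/2-(v-1)\xi^2/2\}.$$
Inverting along $r=-y/(v+1)$ gives the bound on $\beta(y)$. As $d\to\infty$, $\widetilde\beta(i\xi)\to e^{-(v-1)\xi^2/2}$. Dominated convergence gives first pointwise and then $L^1$ convergence of $\beta$. □

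*Proof of the upper bound.* Take $\Omega^2=\log N$, so that $\epsilon=N^{-1/2}$. For finite $h$ we have $\tau\to1$ and $y_\tau/\Omega\to h$. Let $\nu_0=\nu-\nu_1$. Then
$$\delta_{-y_\tau}-w=\delta_{-y_\tau}*\nu_0*\nu^-.$$
The functions $k_2*\phi_1$ and $\phi_\tau$ are radial. Under $\phi_{\exp(\sigma y)}$, the variable $(\log|u|^2-\mu_d)/\sigma$ has density $K(\cdot-y)$. Polar coordinates and Lemma 5 therefore give
$$\|k_2*\phi_1-\phi_\tau\|=\|(w-\delta_{-y_\tau})*K\|\le\|\nu_0\|N^{o(1)}.$$
By (8),
$$\epsilon\|k_2\|\le\epsilon\|w\|\le\epsilon+C\Omega^2\|\nu_0\|.$$
For each fixed $q>0$, (8) with $r=q\Omega$ gives
$$\|\nu_0\|\le C\Omega^2e^{q\Omega y_\tau}H(q\Omega)=N^{-g(q)+qh+o(1)}.$$
Optimize over $q$, use $\theta(h)\le1/2$, and apply Lemma 1. □

### A.3 Proof of Theorem 2: the lower bounds

We place signed copies of a radial profile at many centers. The centers are sparse enough to be identified at variance $\tau$. At variance one, the profile nearly vanishes throughout the region in which its center could be identified. The next lemma handles the placement of the centers.

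**Lemma 6.** *Let $b$ be a probability measure on $\mathbb R^d$, and let $a$ be a signed measure with $|a|\le b$. Put $a_t=a*\phi_t$ and $b_t=b*\phi_t$. Let $\mathcal B$ be a ball centered at zero, let $\kappa\in(0,1)$, and put $\rho=\kappa/\operatorname{vol}(\mathcal B)$. There is a pair $(X,m)$ with $|m|\le1$ such that*
$$E|m_\tau|\ge(1-\kappa)^3\int_{\mathcal B}|a_\tau|,\qquad Em_1^2\le\frac2\kappa\int\frac{a_1^2}{b_1+\kappa\rho}.$$

*Proof.* We may assume $\int_{\mathcal B}|a_\tau|>0$. Draw $J=\lceil\rho(2A)^d\rceil$ independent uniform centers $x_j\in[-A,A]^d$ and independent uniform signs $e_j$. Let $\upsilon$ be the uniform law on $[-A-A^{1/2},A+A^{1/2}]^d$. Define the law $P_X$ and the function $m$ by
$$P_X=\frac{1-\kappa}J\sum_j\delta_{x_j}*b+\kappa\upsilon,\qquad mP_X=\frac{1-\kappa}J\sum_je_j\,\delta_{x_j}*a.$$
Then $|m|\le1$, and
$$E|m_\tau|=\|(mP_X)*\phi_\tau\|,\qquad Em_1^2=\int\frac{\{(mP_X)*\phi_1\}^2}{P_X*\phi_1}.$$

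Integrate $(mP_X)*\phi_\tau$ against the function that equals $e_j\operatorname{sign}a_\tau(v-x_j)$ when $x_j$ is the only center in $v+\mathcal B$, and equals zero otherwise. The cross terms vanish on averaging over the signs. For $u\in\mathcal B$, the probability that another center lies in $x_j+u+\mathcal B$ is at most $\kappa$. Hence the average of $E|m_\tau|$ over centers and signs is at least
$$I_\tau=(1-\kappa)^2\int_{\mathcal B}|a_\tau|.$$

The cross terms in $Em_1^2$ also vanish on averaging. Keeping only the $j$th center and $\upsilon$ in the denominator of the $j$th term bounds the average by
$$\int\frac{a_1(u)^2}{b_1(u)+\kappa J\inf_{x\in[-A,A]^d}(\upsilon*\phi_1)(x+u)}\,du.$$
As $A\to\infty$, $J$ times the infimum tends to $\rho$, and the integrand is dominated by $|a_1|$. For large $A$ the average is therefore at most $I_1=2\int a_1^2/(b_1+\kappa\rho)$.

Some realization thus satisfies $E|m_\tau|/I_\tau-\kappa Em_1^2/I_1\ge1-\kappa$. Multiply its function $m$ by $\min(1,I_\tau/E|m_\tau|)$. The resulting pair has $E|m_\tau|\ge(1-\kappa)I_\tau$ and $Em_1^2\le I_1/\kappa$. □

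*Proof of the lower bounds.* If $h=0$, the bound $\mathcal R_n\ge N^{-1/2}/25$ from Appendix A.1 suffices. By Jensen's inequality, $E|m_t|$ is nonincreasing in $t$. If $h=\infty$, we may therefore carry out the construction for a larger $\tau$ whose limit $h$ lies in $(2/\pi,\infty)$. So assume $0<h<\infty$.

For part (1), fix $h'=g'(q)<h$ with $q>0$. For part (2), take $h'=2/\pi$. Fix $\kappa\in(0,1)$, and fix $\eta\in(0,1/2)$ so small that
$$(1+\eta)^{1/2}\{h'/(1-\eta)+2\eta\}<(1-\eta)h. \tag{9}$$
Constants below may depend on these choices. We use Lemma 4 with $\Omega^2=(1+\eta)\log N$, so that $\epsilon^2=N^{-1-\eta}$. Put $y_0=h'\Omega$ and $T=y_0/(1-\eta)$.

**Step 1: a smoothed profile that nearly vanishes on a half-line.** Let $G$ be the convolution of $\nu$ with $ye^{-y}1(y>0)$. It vanishes for $y\le0$ and has transform $H(z)/(1+z)^2$. Define the real function
$$F_0(y)=\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{i\xi y+\xi^2/2}\frac{H(i\xi)}{(1+i\xi)^2}\,d\xi,$$
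and let $G_0=F_0*\psi_1$. By (7),
$$|F_0|\le1/2,\qquad|G_0-G|\le\epsilon/2. \tag{10}$$

In part (2), the expansion $g(z)=2z/\pi-z^2/2+O(z^3)$ shows that $e^{i\xi y_0+\xi^2/2}H(i\xi)\to1$ for each $\xi$. By dominated convergence,
$$F_0(y_0+y)\to ye^{-y}1(y>0). \tag{11}$$

In part (1), put $r=q\Omega$. The function $(1+r)^2H(r)^{-1}e^{-r(y_0+y)}G(y_0+y)$ has Fourier transform
$$e^{i\xi y_0}\frac{H(r+i\xi)}{H(r)}\frac{(1+r)^2}{(1+r+i\xi)^2}.$$
This transform is bounded in modulus by one. It converges to $\exp\{g''(q)\xi^2/2\}$, the characteristic function of a nondegenerate normal law. By Parseval's identity, the integral of the function against a fixed smooth probability density supported in $[-1,1]$ has a positive limit. Therefore
$$\int_{|y-y_0|\le1}|G|\ge c\,e^{r(y_0-1)}H(r)(1+r)^{-2}=e^{-\Omega^2\theta(h')+o(\Omega^2)}. \tag{12}$$
Since $\theta(h')<1/2$, (10) shows that the last bound also holds for $G_0$.

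We now localize. Put $F_1(y)=F_0(y_0+y)e^{-\eta y^2/2}$ and $F=F_1*\beta$, where $\beta$ comes from Lemma 5 with $v=1/(1-\eta)$. Completing the square gives
$$(F*K)(y)=(1-\eta)^{1/2}e^{-\eta(1-\eta)y^2/2}\,G_0\{y_0+(1-\eta)y\}. \tag{13}$$
Thus $|F*K|\le\epsilon$ on $(-\infty,-T]$. Both $|F|$ and $|F*K|$ are bounded by $Ce^{-cy^2}$.

Choose $D=C\Omega$ with $C$ so large that $D\ge2T+3$ and
$$\sup_{|y|\ge D/2}|F(y)|+\int_{|y|\ge D/2}(|F|+|F*K|)\le\epsilon^2.$$
Let
$$F_D=F1_{[-D,D]},\qquad \overline F=|F_D|+\kappa(2D)^{-1}1_{[-D,D]}.$$
Then $\kappa\le\|\overline F\|\le C$. The functions $F_D*K$ and $F*K$ differ by at most $\epsilon^2$, both uniformly and in $L^1$. On $|y|\le D/2$, Chebyshev's inequality gives $\overline F*K\ge\kappa/(4D)$. On $y<-D/2$, we use $(F_D*K)^2/(\overline F*K)\le|F_D*K|$. Together these give
$$\int_{-\infty}^{-T}\frac{(F_D*K)^2}{\overline F*K}\le C\Omega^2\epsilon^2. \tag{14}$$

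**Step 2: the signal at variance $\tau$.** Define
$$a=\|\overline F\|^{-1}\int_{-D}^{D}F_D(y)\,\mathrm{Normal}\{0,\tau(e^{\sigma(y+D)}-1)I_d\}\,dy,$$
and define $b$ in the same way with $\overline F$ in place of $F_D$. Then $b$ is a probability measure and $|a|\le b$. Parametrize the radius by
$$\varrho(y)^2=\tau\exp\{\mu_d+\sigma(y+D)\}.$$
In the coordinate $y$, the radial functions $a_\tau$ and $b_\tau$ induce the densities $F_D*K/\|\overline F\|$ and $\overline F*K/\|\overline F\|$. Let $\mathcal B$ and $\mathcal B'$ be the centered balls of radii $\varrho(\eta\Omega)$ and $\varrho(2\eta\Omega)$.

In part (1), (12) and (13) give
$$\int_{\mathcal B}|a_\tau|\ge N^{-(1+\eta)\theta(h')+o(1)}. \tag{15}$$
In part (2), (11) and Lemma 5 show that $F$ and $F*K$ converge in $L^1$ to nonnegative functions with common integral $c_\eta=\int_0^\infty ye^{-y-\eta y^2/2}dy$. Hence
$$\int_{\mathcal B}|a_\tau|\to c_\eta/(c_\eta+\kappa). \tag{16}$$

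**Step 3: the information at variance one.** Let $V_0$ have density $b_\tau$, and put $W_0=V_0+(1-\tau)^{1/2}U$ with $U$ independent of $V_0$. Then
$$(a_1/b_1)(W_0)=E\{(a_\tau/b_\tau)(V_0)\mid W_0\}.$$
By Jensen's inequality, (14) and $|a_\tau|\le b_\tau$,
$$\int_{\mathcal B'}\frac{a_1^2}{b_1}\le C\Omega^2\epsilon^2+\operatorname{pr}\{|V_0|>\varrho(-T),\ W_0\in\mathcal B'\}. \tag{17}$$
Because $\sigma\Omega\to0$, we have $\varrho(-T)^2\sim d$. Also $(1-\tau)/\sigma\sim h(\log N)^{1/2}$. By (9), for large $n$,
$$\varrho(2\eta\Omega)^2-\varrho(-T)^2=\{1+o(1)\}d\sigma(T+2\eta\Omega)\le(1-\eta)(1-\tau)d.$$
The conditional probability of $W_0\in\mathcal B'$ decreases with $|V_0|$. Writing $U^{(1)}$ for one coordinate of $U$, the probability in (17) is therefore at most
$$\operatorname{pr}\big\{2(1-\tau)^{1/2}\varrho(-T)U^{(1)}+(1-\tau)(|U|^2-d)\le-\eta(1-\tau)d\big\}.$$
Normal and chi-squared tail bounds make this at most $2e^{-c(1-\tau)d}$. This is $o(N^{-2})$, because $(1-\tau)d\asymp(d\log N)^{1/2}$ and $d/\log N\to\infty$.

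The density $b_1$ is a mixture of centered spherical normal densities, so it decreases with the radius. Hence $b_1\le1/\operatorname{vol}(\mathcal B')$ outside $\mathcal B'$. With $\rho=\kappa/\operatorname{vol}(\mathcal B)$,
$$\int_{\mathbb R^d\setminus\mathcal B'}\frac{a_1^2}{b_1+\kappa\rho}\le\frac{\operatorname{vol}(\mathcal B)}{\kappa^2\operatorname{vol}(\mathcal B')}=\kappa^{-2}e^{-d\sigma\eta\Omega/2}=o(N^{-2}).$$

Lemma 6 now provides a pair with $NEm_1^2\to0$, and Lemma 3 yields
$$\mathcal R_n\ge\{\tfrac12-o(1)\}(1-\kappa)^3\int_{\mathcal B}|a_\tau|.$$
For part (1), use (15), then let $\eta\downarrow0$ and $h'\uparrow h$. For part (2), use (16) and let $\kappa\downarrow0$. □

### A.4 Proof of Theorem 3

Write $\|\cdot\|_{(t)}$ for the norm of $L^2(p_t)$. The adjoint of $P_t$ is the conditional expectation $Q_tu=\{(up_0)*\phi_t\}/p_t$. We use the following published result.

**Lemma 7** (Klartag and Putterman, 2023). *Let $p_0$ be a log-concave probability density on $\mathbb R^d$, and let $u\ne0$ satisfy $u,|\nabla u|\in L^2(p_0)$. Then $t\mapsto\log\|Q_tu\|_{(t)}$ is convex on $[0,\infty)$.*

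Such functions are dense in $L^2(p_0)$, and the $Q_t$ are contractions. Hence every $u\in L^2(p_0)$ satisfies
$$\|Q_\tau u\|_{(\tau)}^2\le\|u\|_{(0)}^{2(1-\tau)}\|Q_1u\|_{(1)}^{2\tau}\le\lambda^{\tau-1}\big(\lambda\|u\|_{(0)}^2+\|Q_1u\|_{(1)}^2\big). \tag{18}$$
For $f\in L^2(p_\tau)$, take $u=(P_1Q_1+\lambda I)^{-1}P_\tau f$. Then $\Gamma f=Q_1u$ and $P_\tau f-P_1\Gamma f=\lambda u$. Moreover,
$$\lambda\|u\|_{(0)}^2+\|Q_1u\|_{(1)}^2=\langle Q_\tau u,f\rangle_{(\tau)}.$$
The Cauchy–Schwarz inequality and (18) give
$$\|P_\tau f-P_1\Gamma f\|_{(0)}^2+\lambda\|\Gamma f\|_{(1)}^2\le\lambda^\tau\|f\|_{(\tau)}^2. \tag{19}$$

Put $l_s=L_{(s)}^{1/2}$. By Condition (C.4),
$$E\|(f_s-f_{s'})(\cdot,Z)\|_{(\tau)}^2\le M(l_s+l_{s'})^2.$$
Apply (19), for each $z$, to $f_s-f_{s'}$ and to $f_s^2-f_{s'}^2$. Conditions (C.3) and (C.4) then yield
$$|E(\zeta_{s,1}-\zeta_{s',1})-(l_s^2-l_{s'}^2)|\le4M\lambda^{\tau/2}(l_s+l_{s'}),$$
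$$\{E(\zeta_{s,1}-\zeta_{s',1})^2\}^{1/2}\le4M\lambda^{(\tau-1)/2}(l_s+l_{s'}).$$

We have $B\le18n\lambda$ and $l_s\le2$, so part (1) is trivial if $B>n$. Otherwise, each block mean is within two standard errors of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median has this property except with probability $e^{-B/8}\le\alpha/S^2$. Hence, with probability at least $1-\alpha$, all pairs satisfy
$$|\widehat D_{s,s'}-(l_s^2-l_{s'}^2)|\le\gamma(l_s+l_{s'}),\qquad\gamma=CM\lambda^{\tau/2}.$$
On this event, a best candidate $s^*$ has
$$\max_s\widehat D_{s^*,s}\le\max_s(l_{s^*}+l_s)(l_{s^*}-l_s+\gamma)\le\gamma(2l_{s^*}+\gamma).$$
Any $s$ with $l_s>l_{s^*}+2\gamma$ has
$$\widehat D_{s,s^*}\ge(l_s+l_{s^*})(l_s-l_{s^*}-\gamma)>\gamma(2l_{s^*}+\gamma),$$
and so is not selected. This proves part (1).

For part (2), use the laws in the proof of Lemma 3 with the normal $X$ and the function $m$ in (6). Take the predictors $e'_zm_\tau(v)$. One of them is the future regression function, and $L_{(\widetilde s)}=4\Delta Em_\tau^2$. For large $A$, (5) gives $E\Delta\ge1/4$ under some sign vector, and hence $\operatorname{pr}(\Delta\ge1/8)\ge1/8$. By (6), we may also assume $Em_\tau^2\ge N^{-\tau}/30$. The claim follows. □

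## References

Butucea, C. and Taupin, M.-L. (2008), "New M-estimators in semi-parametric regression with errors in variables," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44, 393–421.

Carroll, R. J., Delaigle, A., and Hall, P. (2009), "Nonparametric prediction in measurement error models," *Journal of the American Statistical Association*, 104, 993–1003.

Cook, J. R. and Stefanski, L. A. (1994), "Simulation-extrapolation estimation in parametric measurement error models," *Journal of the American Statistical Association*, 89, 1314–1328.

Datta, A. and Zou, H. (2020), "A note on cross-validation for lasso under measurement errors," *Technometrics*, 62, 549–556.

Delaigle, A. and Hall, P. (2008), "Using SIMEX for smoothing-parameter choice in errors-in-variables problems," *Journal of the American Statistical Association*, 103, 280–287.

Klartag, B. and Putterman, E. (2023), "Spectral monotonicity under Gaussian convolution," *Annales de la Faculté des Sciences de Toulouse*, 32, 939–967.

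Lecué, G. and Lerasle, M. (2020), "Robust machine learning by median-of-means: Theory and practice," *Annals of Statistics*, 48, 906–931.

Lugosi, G. and Mendelson, S. (2020), "Risk minimization by median-of-means tournaments," *Journal of the European Mathematical Society*, 22, 925–965.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016), "Optimal prediction of the number of unseen species," *Proceedings of the National Academy of Sciences*, 113, 13283–13288.

Pensky, M. and Vidakovic, B. (1999), "Adaptive wavelet estimator for nonparametric density deconvolution," *Annals of Statistics*, 27, 2033–2053.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017), "Sample complexity of population recovery," *Proceedings of the 30th Conference on Learning Theory*.

Stefanski, L. A. and Carroll, R. J. (1990), "Deconvoluting kernel density estimators," *Statistics*, 21, 169–184.

Stefanski, L. A. and Cook, J. R. (1995), "Simulation-extrapolation: The measurement error jackknife," *Journal of the American Statistical Association*, 90, 1247–1256.

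Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Wiener, N. (1949), *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*, MIT Press.

Wyner, A. D. (1975), "The wire-tap channel," *Bell System Technical Journal*, 54, 1355–1387.

Zhang, X., Wang, H., Ma, Y., and Carroll, R. J. (2017), "Linear model selection when covariates contain errors," *Journal of the American Statistical Association*, 112, 1553–1561.

Zheng, D., Xu, X., and Yang, Y. (2026), "Robust cross-validation for regression under covariate perturbations," arXiv:2612.26949.
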